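# Second-Order Regret for Sleeping Experts under Every I.I.D. Availability Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sleeping experts when an adversary fixes the losses in advance, the awake sets are i.i.d. from an arbitrary law, and at least the awake losses are observed. For every law and every vector of bounds on the experts' cumulative variances, we determine the minimax regret up to an absolute constant factor and an additive $O(N\log^2(NT))$. Here $N$ is the number of experts and $T$ is the known horizon. The answer is one Gaussian width for the best ranking in expectation, and a second for the best ranking on the realized awake sets. One polynomial-time algorithm attains both. It needs the variance bounds but not the law. If the variances are also unknown, the leading term grows by a factor $O(\log\log N)$ and the additive term becomes $O(N^2\log^2(NT))$. The factor $\log\log N$ is necessary in the worst case.

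**Keywords:** sleeping experts, second-order bounds, stochastic availability, Gaussian width

## 1 Introduction

In the sleeping experts problem, a learner must follow one of the experts in an awake set $E_t\subseteq[N]$ that changes from round to round. A ranking $\sigma$ follows its highest awake expert $\sigma(E_t)$ and has loss $L_T(\sigma)=\sum_t l_{t,\sigma(E_t)}$.

Bergam and Özcan asked how much better a learner can do when the losses vary little. For random awake sets, they also pointed out that there are two ways to choose the best ranking.

**Definition 1** *Let $i_t$ be the expert followed in round $t$. The regrets against the **expected** and the **realized** benchmark are*

$$R^{\exp}=\mathbb E\sum_t l_{t,i_t}-\min_\sigma\mathbb E L_T(\sigma),\qquad R^{\rm real}=\mathbb E\sum_t l_{t,i_t}-\mathbb E\min_\sigma L_T(\sigma).$$

We determine both for each availability law $P$ separately, allowing arbitrary correlations between experts. Let $a_i$ be the probability that the loss of expert $i$ is observed in a round, and let $V_i$ bound the cumulative variance of that loss.

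**Definition 2** *Let $(g_i)$ and $(g_{E,i})$ be independent standard Gaussians. The **expert width** and the **ranking width** are*

$$\Gamma=\sum_E P(E)\,\mathbb E\max_{i\in E}g_i\sqrt{V_i/a_i},\qquad W=\mathbb E\max_\sigma\sum_E\sqrt{P(E)V_{\sigma(E)}}\;g_{E,\sigma(E)}.$$

Our results assume i.i.d. availability, losses fixed in advance, and a known horizon.

- **Minimax regret for every law.** For all $P$ and $V$, the minimax values of $R^{\exp}$ and $R^{\rm real}$ are $\Theta(\Gamma)$ and $\Theta(W)$, up to an additive $O(N\log^2(NT))$. The constants are absolute (Theorems 1–3).

- **The law need not be known.** One polynomial-time learner attains both rates given only $N$, $T$ and $V$. The lower bounds hold even for learners that know $P$ and have unlimited time.

- **The price of unknown variances.** A learner given only $N$ and $T$ loses a factor $O(\log\log N)$, with additive term $O(N^2\log^2(NT))$. This factor cannot be improved, even if all experts are always awake (Theorem 4).

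Table 1 gives three examples. In the last one, the two benchmarks differ by a factor of order $\sqrt{N/\log N}$.

| Awake set | $\Gamma$ | $W$ |
|---|---|---|
| All experts | $\sqrt{v\log N}$ | $\sqrt{v\log N}$ |
| One of $N/2$ disjoint pairs, uniformly | $\sqrt{vN}$ | $\sqrt{vN}$ |
| An equal mixture of these two laws | $\sqrt{v\log N}$ | $\sqrt{vN}$ |

Table 1: Orders of the widths when every $V_i=v$ and only awake losses are observed.

## 2 Background

### 2.1 Definitions

The adversary fixes $l_1,\dots,l_T\in[0,1]^N$. Round $t$ then proceeds as follows.

1. A pair $(E_t,O_t)$ with $\emptyset\ne E_t\subseteq O_t\subseteq[N]$ is drawn from $P$, independently of the past.
2. The learner sees $E_t$ and picks $i_t\in E_t$.
3. The learner sees $O_t$ and the losses $l_{t,i}$ for $i\in O_t$.

The main cases are $O_t=E_t$ and $O_t=[N]$. We write $P(E)$ for the probability that $E_t=E$, and discard experts that are never awake. Put

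$$a_i=\Pr(i\in O_t),\qquad a_E=\min_{i\in E}a_i,\qquad H=\sum_E\frac{P(E)}{a_E},\qquad \Lambda=\ln(3NT).$$

Since $1/a_E\le\sum_{i\in E}1/a_i$, we have $H\le N$.

Let $L_i=\sum_t l_{t,i}$ and $\mu_i=L_i/T$. For $V\in[0,T/4]^N$, the class $\mathcal L(V)$ consists of the loss sequences with

$$\sum_t(l_{t,i}-\mu_i)^2\le V_i\quad\text{for every }i.$$

Sorting the experts by $L_i$ is optimal for all awake sets at once, so

$$\min_\sigma\mathbb E L_T(\sigma)=\sum_E P(E)\min_{i\in E}L_i. \tag{1}$$

We write $\Gamma_E=\mathbb E\max_{i\in E}g_i\sqrt{V_i/a_i}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Earlier Results for Sleeping Experts

Freund et al. (1997) introduced the problem and compared the learner with fixed mixtures of experts. Kleinberg et al. (2010) introduced the ranking benchmark. For adversarial availability they obtained the optimal regret $\Theta(\sqrt{NT\log N})$ using $N!$ weights. Kanade and Steinke (2014) showed that an efficient algorithm for that setting would learn DNF formulas.

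For i.i.d. availability, Kanade et al. (2009) obtained $R^{\exp}=O(\sqrt{T\log N})$ when all losses are observed. Neu and Valko (2014) studied the case $O_t=E_t$, where their worst-case bound has order $\sqrt{NT\log N}$. Saha et al. (2020) and Schneider and Zimmert (2023) studied bandit feedback, the latter obtaining $\tilde O(\sqrt{NT})$ for any unknown law. These works use the expected benchmark and do not give matching bounds for each law.

### 2.3 Earlier Results for Second-Order Bounds

Hazan and Kale (2010) replaced $T$ by the variance of the leading experts, by adding a variance penalty to the losses. Later refinements include Steinhardt and Liang (2014), Gaillard et al. (2014) and Chen et al. (2021).

Bergam and Özcan apply the Hazan–Kale algorithm to all $N!$ rankings. For stochastic availability they also state a bound $O(\sqrt{\mathrm{VAR}^{\max}_T\log N})$, where $\mathrm{VAR}^{\max}_T$ involves only the experts that lead overall. Section 4.3 shows that no learner can satisfy this second bound in general.

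Our algorithm borrows the variance penalty from this line of work. It also uses expert-specific learning rates (Bubeck et al., 2017) and an optimistic prediction of the next loss (Rakhlin and Sridharan, 2013). We combine these with stratified sample means, which estimate cumulative losses without dividing by an estimate of $a_i$.

### 2.4 Maxima of Random Variables

For $s\in[0,\infty)^E$ with decreasing rearrangement $s_{(1)}\ge s_{(2)}\ge\cdots$, put

$$M(s)=\max_r s_{(r)}\sqrt{\ln(er)}.$$

This function is monotone and homogeneous. Adding $h\ge0$ to every coordinate increases it by at most $h\sqrt\Lambda$. The next lemma is standard.

**Lemma 1**

*(a) If $\Pr(|X_i|>s_i\sqrt u+hu)\le4e^{-u}$ for all $i\in E$ and $u>0$, then $\mathbb E\max_i|X_i|\le C(M(s)+h\Lambda)$.*

*(b) If $|E|\ge2$, then $M(s)\le C\,\mathbb E\max_i s_ig_i$.*

**Proof** For (a), take $u=v+2\ln r$ for the coordinate of rank $r$. Outside probability $8e^{-v}$, every $|X_i|$ is at most $M(s)(\sqrt v+\sqrt2)+h(v+2\Lambda)$. Integrate over $v$.

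For (b), the largest $r\ge2$ coordinates give $\mathbb E\max_i s_ig_i\ge cs_{(r)}\sqrt{\ln(er)}$, by the Sudakov–Fernique inequality. The largest two also give the lower bound $s_{(1)}/\sqrt{2\pi}$. ■

We also use generic chaining with two metrics, together with the majorizing measure theorem (Talagrand, 2014, Theorems 2.2.23 and 2.4.1). Taking the second metric to be discrete gives the following statement.

**Lemma 2** *Let $(Z_\sigma)$ be a centered Gaussian process on a finite set $\mathcal S$, and let $d(\sigma,\sigma')^2=\mathbb E(Z_\sigma-Z_{\sigma'})^2$. Suppose a centered process $(X_\sigma)$ satisfies*

$$\Pr\big(|X_\sigma-X_{\sigma'}|>\kappa\, d(\sigma,\sigma')\sqrt u+hu\big)\le2e^{-u}$$

*for all $\sigma,\sigma'$ and $u>0$. Then $\mathbb E\max_\sigma X_\sigma\le C(\kappa\,\mathbb E\max_\sigma Z_\sigma+h\ln|\mathcal S|)$.*

## 3 Comparing the Benchmarks

### 3.1 Mixtures and Rankings

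For a weight vector $u$, let $L_T(u)=\sum_t\sum_{i\in E_t}u_il_{t,i}/u(E_t)$. Bergam and Özcan conjectured that this benchmark always agrees with the ranking benchmark. Their conjecture follows from the classical Plackett–Luce construction (Luce, 1959; Plackett, 1975), so our results cover both benchmarks.

**Claim 1** *For every sequence of losses and awake sets, $\inf_uL_T(u)=\min_\sigma L_T(\sigma)$.*

**Proof** By continuity, it suffices to consider positive $u$. Rank the experts in increasing order of independent exponential variables with rates $u_i$. Then $\Pr(\sigma(E)=i)=u_i/u(E)$, so $L_T(u)$ is an average of ranking losses. Conversely, the weights $u_i=\epsilon^{\mathrm{rank}(i)}$ recover any given ranking as $\epsilon\to0$. ■

### 3.2 The Two Widths

Let $Z_\sigma$ be the Gaussian process in the definition of $W$. Its metric is

$$d(\sigma,\sigma')^2=\sum_E P(E)\,\mathbf 1[\sigma(E)\ne\sigma'(E)]\,\big(V_{\sigma(E)}+V_{\sigma'(E)}\big). \tag{2}$$

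**Claim 2** *We have $\Gamma\le W$, $\;\Gamma\le\sqrt{\sum_iV_i}$, and $W\le C\sqrt{N\max_iV_i}$.*

**Proof** Let $a_i'=\Pr(i\in E_t)\le a_i$. The variables $g_i=\sum_{E\ni i}\sqrt{P(E)/a_i'}\,g_{E,i}$ are independent standard Gaussians, and

$$\mathbb E[Z_\sigma\mid(g_i)]=\sum_EP(E)\,g_{\sigma(E)}\sqrt{V_{\sigma(E)}/a'_{\sigma(E)}}.$$

One ranking maximizes every summand. Jensen's inequality and the monotonicity of Gaussian maxima in their scales give $\Gamma\le W$.

Next, $\Gamma_E\le(\sum_{i\in E}V_i/a_i)^{1/2}$. Averaging over $E$ and using concavity gives the second bound.

For the third, draw $E$ from $P$, let $A$ be a uniform subset of $E$, and put $f_\sigma(E,A)=\mathbf 1[\sigma(E)\in A]$. With $u_i=2^{-\mathrm{rank}(i)}$, this is the indicator of $u(A)>u(E\setminus A)$. These functions are homogeneous halfspaces in $\mathbb R^N$, so their VC dimension is at most $N$. By (2),

$$d(\sigma,\sigma')^2\le4\max_iV_i\cdot\Pr(f_\sigma\ne f_{\sigma'}).$$

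A class of VC dimension at most $N$ has $L_2$ covering numbers at most $(C/\epsilon)^{2N}$ (Haussler, 1995). Dudley's entropy integral finishes the proof. ■

### 3.3 Expected and Realized Benchmarks

**Theorem 1** *Fix $P$, $V$, $T$ and any learner. Every sequence in $\mathcal L(V)$ satisfies*

$$0\le R^{\rm real}-R^{\exp}\le C(W+N\Lambda).$$

*Some sequence in $\mathcal L(V)$ satisfies $R^{\rm real}\ge cW-CN\Lambda$.*

**Proof** The first inequality is immediate. For the second, put $X_\sigma=\sum_t(\mu_{\sigma(E_t)}-l_{t,\sigma(E_t)})$. Then

$$\min_\sigma L_T(\sigma)\ge\sum_t\min_{i\in E_t}\mu_i-\max_\sigma X_\sigma.$$

The first term on the right has expectation (1). The process $X$ is centered, because the awake sets are identically distributed and $\sum_t(\mu_i-l_{t,i})=0$. Each increment $X_\sigma-X_{\sigma'}$ is a sum of independent terms bounded by 2, with total variance at most $2d(\sigma,\sigma')^2$. Bernstein's inequality and Lemma 2 give $\mathbb E\max_\sigma X_\sigma\le C(W+N\Lambda)$.

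For the lower bound, put $\rho_i=\sqrt{V_i/T}\le1/2$. For an array $\xi=(\xi_{t,i})$, write

$$X_\sigma(\xi)=\sum_t\rho_{\sigma(E_t)}\xi_{t,\sigma(E_t)}.$$

Let $g$ be an array of independent standard Gaussians. For a constant $A$ chosen below, write $g=Ay+h$, where $y$ is $g/A$ clipped to $[-1,1]$. The losses $l_{t,i}=1/2-\rho_iy_{t,i}$ lie in $\mathcal L(V)$. Every learner has average loss $T/2$ on them, so its average realized regret is $\mathbb E\max_\sigma X_\sigma(y)$.

*The Gaussian part.* Given the awake sets, $X(g)$ is a Gaussian process. Its squared metric $\hat d^{\,2}$ is a sum of independent variables in $[0,1]$ with total mean $d^2$. Thus $\mathbb Ee^{-\hat d^{\,2}}\le e^{-d^2/2}$.

Take $u=2\ln N!+1$. By a union bound, with probability at least $1/2$ all pairs of rankings satisfy $\hat d^{\,2}+u\ge d^2/2$. On this event, add an independent Gaussian of variance $u/2$ to each $X_\sigma(g)$. By Sudakov–Fernique, the resulting expected maximum is at least $W/\sqrt2$. The added noise contributes at most $u$. Off the event, the conditional expected maximum is nonnegative. Hence

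$$\mathbb E\max_\sigma X_\sigma(g)\ge W/3-CN\Lambda.$$

*The part removed by clipping.* Put $\epsilon^2=\Pr(|g_{t,i}|>A)$. A Gaussian overshoot is stochastically smaller than $|g_{t,i}|$, so $\mathbb E|h_{t,i}|^p\le\epsilon^2p!$ for integers $p\ge2$. The $p$-th absolute moments of the summands of $X_\sigma(h)-X_{\sigma'}(h)$ therefore total at most $2\epsilon^2p!\,d(\sigma,\sigma')^2$. Bernstein's inequality and Lemma 2 give

$$\mathbb E\max_\sigma X_\sigma(h)\le C(\epsilon W+N\Lambda).$$

Choose $A$ so that $C\epsilon\le1/6$. Subtracting gives $A\,\mathbb E\max_\sigma X_\sigma(y)\ge W/6-CN\Lambda$. ■

## 4 Second-Order Bounds for Every Law

For each nonempty set $E$, we define a strategy $p_t^E$ on $E$ that uses all observations made before round $t$. The learner computes only $p_t^{E_t}$ and samples from it. Since $E_t$ is independent of the past, (1) gives

$$R^{\exp}=\sum_EP(E)R_E,\qquad R_E=\mathbb E\sum_t\langle p_t^E,l_t\rangle-\min_{i\in E}L_i. \tag{3}$$

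Singletons contribute zero. We fix $E$ with $|E|\ge2$ and bound $R_E$.

### 4.1 The Algorithm

**Weights.** The strategy keeps a set of *arms*. Arm $\alpha$ follows one expert and has a rate $\eta_\alpha>0$ and a prior weight $\pi_\alpha\in(0,1]$. Any quantity indexed by an expert is also indexed by that expert's arms. For a score vector $z$, define

$$\Phi(z)=\max_{\lambda\in\mathbb R}\Big\{\lambda-\sum_\alpha\frac{\pi_\alpha}{\eta_\alpha}e^{-\eta_\alpha(z_\alpha-\lambda)}\Big\},\qquad p_\alpha(z)=\pi_\alpha e^{-\eta_\alpha(z_\alpha-\lambda(z))},$$

where $\lambda(z)$ is the maximizer. The vector $p(z)$ sums to one, and $\Phi$ is concave with gradient $p$. Since $p_\alpha\le1$, every arm satisfies

$$\Phi(z)\le\lambda(z)\le z_\alpha+\frac{\ln(1/\pi_\alpha)}{\eta_\alpha}. \tag{4}$$

**Estimates.** For an interval $I$, let $\bar l_i(I)$ be the mean loss of expert $i$, and put $Q_i(I)=\sum_{t\in I}(l_{t,i}-\bar l_i(I))^2$. If $i$ is observed $m\ge2$ times in $I$, let $\hat l_i(I)$ be the mean of those observations and put

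$$\hat Q_i(I)=\frac{|I|-1}{m-1}\sum_{t\in I:\,i\in O_t}\big(l_{t,i}-\hat l_i(I)\big)^2.$$

Otherwise set both estimates to zero. In all cases $0\le\hat Q_i(I)\le|I|/2$.

**Algorithm 1** Stratified multiplicative weights for the set $E$

1. Put $n_0=\lceil32\Lambda\rceil$, and let $\tau_i$ be the time of the $n_0$-th observation of expert $i$. Play uniformly until time $B=\max_{i\in E}\tau_i$. Set $\hat a_i=n_0/\tau_i$.
2. Divide the remaining rounds into complete blocks $I_1,\dots,I_n$ of length $B$. Play uniformly in $I_1$ and after $I_n$. Write $\hat q_j=\hat Q(I_{j-1}\cup I_j)$ for $j\ge2$, and $\hat q_1=0$.
3. Create the initial arms with scores $Y_2=0$. Every arm will have $\eta_\alpha\le1/(20B)$.
4. For $j=2,\dots,n$:
   - In round $t\in I_j$, let $J_t$ consist of $I_{j-1}$ and the rounds of $I_j$ before $t$. Play
   $$p\big(Y_j+(|J_t|+1)\hat l(J_t)\big).$$
   - At the end of the block, set
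   $$Y_{j+1,\alpha}=Y_{j,\alpha}+B\,\hat l_\alpha(I_{j-1})+20\eta_\alpha\hat q_{j-1,\alpha}/\hat a_\alpha.$$
   - If $j<n$, new arms may be added, based on observations up to the end of $I_{j-1}$. Each receives the score $\lambda(Y_{j+1})$, computed from the old arms.

Sections 4.2 and 4.4 specify the arms. In both versions, $p_t^E$ is computed from the stored observations in polynomial time, counting real arithmetic at unit cost. The scalar $\lambda$ is found by bisection.

**Two reductions.** Chernoff bounds show that, outside probability $1/T$,

$$a_i/2\le\hat a_i\le2a_i\qquad(i\in E).$$

We condition on such an outcome of step 1. Since $B$ is a stopping time, later rounds remain i.i.d. We have

$$16\Lambda/a_E\le B\le C\Lambda/a_E,\qquad 1/\hat a_i\le B.$$

If $n<2$, the regret is at most $3B$. So assume $n\ge2$.

Outside probability $1/T$, every expert of $E$ is observed at least twice in every block. We may therefore analyze a modified run that uses the true values $\bar l_i(I)$ and $Q_i(I)$ whenever there are fewer than two observations. The two reductions together change $R_E$ by $O(1)$.

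In the modified run,

$$\mathbb E\hat l_i(I)=\bar l_i(I),\qquad\mathbb E\hat Q_i(I)=Q_i(I),\qquad\operatorname{Var}\hat l_i(I)\le\frac{2Q_i(I)}{a_i|I|^2}. \tag{5}$$

Indeed, given their number $m\ge2$, the observation times form a uniform subset of $I$. The formulas for sampling without replacement give unbiasedness and variance at most $Q_i(I)/(m|I|)$. Finally, $\mathbb E[m^{-1};m\ge2]\le2\,\mathbb E(m+1)^{-1}\le2/(a_i|I|)$.

**Lemma 3** *Suppose all rates are at most $1/(20B)$. Let $Y$ lie in an axis-parallel cube of side $5B$, and put $\|h\|^2=\sum_\alpha\eta_\alpha p_\alpha(Y)h_\alpha^2$. The following hold whenever all arguments of $p$ and $\Phi$ lie in this cube.*

*(a) $p_\alpha(Y)/2\le p_\alpha(z)\le2p_\alpha(Y)$.*

*(b) $\Phi(z+h)\ge\Phi(z)+\langle p(z),h\rangle-\|h\|^2$.*

*(c) If $e$ is a centered random vector and $l$ has entries in $[0,1]$, then*

$$\mathbb E\langle p(z+e),l\rangle\le\langle p(z),l\rangle+\frac{\mathbb E\|e\|^2}{10B}.$$

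**Proof** Differentiate along a line with direction $h$. We get $p_\alpha'=-\eta_\alpha p_\alpha(h_\alpha-\lambda')$. These derivatives sum to zero, so $\lambda'$ is the mean of $h$ under weights proportional to $\eta_\alpha p_\alpha$. Between two points of the cube, $\ln p_\alpha$ therefore changes by at most $10B\eta_\alpha\le1/2$. This proves (a).

Next, $\Phi''=-\sum_\alpha\eta_\alpha p_\alpha(h_\alpha-\lambda')^2\ge-2\|h\|^2$, which proves (b).

Finally, $p_\alpha''=\eta_\alpha^2p_\alpha(h_\alpha-\lambda')^2+\eta_\alpha p_\alpha\lambda''$. These also sum to zero, so

$$\sum_\alpha|p_\alpha''|\le2\sum_\alpha\eta_\alpha^2p_\alpha(h_\alpha-\lambda')^2\le\frac{\|h\|^2}{5B}.$$

Apply Taylor's theorem with $h=e$. The linear term has mean zero, which proves (c). ■

**Lemma 4** *Let $\nu$ be the number of blocks after which arms are added. With the sum over all arms ever created,*

$$\mathbb E\sum_t\langle p_t^E,l_t\rangle\le\mathbb E\Big[\lambda(Y_{n+1})+\sum_\alpha\frac{\pi_\alpha}{\eta_\alpha}+2B\nu\Big]+CB.$$

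**Proof** Write $S_j=\sum_{t\in I_j}l_t$ and $q_j=Q(I_{j-1}\cup I_j)$. Put $U_1=0$ and

$$U_j=\sum_\alpha\eta_\alpha p_\alpha(Y_j)\,q_{j,\alpha}/a_\alpha\qquad(j\ge2).$$

The vector $Y_j$ depends only on blocks up to $I_{j-2}$. We use Lemma 3 with $Y=Y_j$. All score vectors below lie in $Y_j+[-2B,3B]^{\text{arms}}$.

*Playing block $j$.* Condition on $Y_j$. For $t\in I_j$, put

$$u_t=Y_j+\sum_{s\in J_t}l_s,\qquad m_t=\bar l(J_t).$$

The score played is $u_t+m_t+e_t$. By (5) and $Q(J_t)\le q_j$, the error $e_t$ is centered and $\mathbb E\|e_t\|^2\le8U_j$. By Lemma 3(c), removing these errors costs at most $U_j$ over the whole block.

Concavity and Lemma 3(b), both applied at $u_t+m_t$, give

$$\langle p(u_t+m_t),l_t\rangle\le\Phi(u_t+l_t)-\Phi(u_t)+\|l_t-m_t\|^2.$$

In each coordinate,

$$Q(J_t\cup\{t\})-Q(J_t)=\frac{|J_t|}{|J_t|+1}(l_t-m_t)^2.$$

Hence $\sum_{t\in I_j}\|l_t-m_t\|^2\le2U_j$. With $w_j=Y_j+S_{j-1}+S_j$, we obtain

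$$\mathbb E\sum_{t\in I_j}\langle p_t^E,l_t\rangle\le\mathbb E\big[\Phi(w_j)-\Phi(Y_j+S_{j-1})+3U_j\big]. \tag{6}$$

*Updating the scores.* Before new arms are added, $Y_{j+1}+S_j=w_j+e+k$, where

$$e=B\,\hat l(I_{j-1})-S_{j-1},\qquad k_\alpha=20\eta_\alpha\hat q_{j-1,\alpha}/\hat a_\alpha\in[0,B].$$

Given $Y_j$, the vector $e$ is centered and $\mathbb E\|e\|^2\le2U_j$. Thus

$$\mathbb E\Phi(w_j+e)\ge\mathbb E[\Phi(w_j)-2U_j].$$

Let $D_j$ indicate that arms were added to $Y_j$, with $D_2=0$. For $j\ge3$,

$$\Phi(w_j+e+k)-\Phi(w_j+e)\ge\tfrac12\langle p(Y_{j-1}),k\rangle-BD_j,$$

where the inner product is over the arms of $Y_{j-1}$. If $D_j=0$, this follows from Lemma 3(a). If $D_j=1$, the right side is negative and the left side is nonnegative.

The estimate $\hat q_{j-1}$ is independent of $Y_{j-1}$. By (5) and $\hat a_i\le2a_i$, we have $\mathbb E\langle p(Y_{j-1}),k\rangle\ge10\,\mathbb EU_{j-1}$. For $j=2$ we have $k=0$. So for every $j\ge2$,

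$$\mathbb E\Phi(w_j)\le\mathbb E\big[\Phi(Y_{j+1}+S_j)+2U_j-5U_{j-1}+BD_j\big]. \tag{7}$$

*Adding arms.* Evaluate the new maximum defining $\Phi(Y_{j+1})$ at the old maximizer. This shows that $\Phi(Y_{j+1})$ decreases by at most the sum of $\pi_\alpha/\eta_\alpha$ over the new arms. Since $0\le S_j\le B$ coordinatewise, $\Phi(Y_{j+1}+S_j)$ decreases by at most $B$ more.

*Summing.* Add (6) and (7) over $j$. The $U_j$ terms telescope to $5U_n\le B$. The initial potential is at least $-\sum\pi_\alpha/\eta_\alpha$, summed over the initial arms. The final potential is at most $\lambda(Y_{n+1})+B$. The rounds outside $I_2,\dots,I_n$ cost at most $3B$. ■

### 4.2 Known Variances, Unknown Law

**Theorem 2** *There is a polynomial-time learner, given $N$, $T$ and $V$, such that for every $P$ and every sequence in $\mathcal L(V)$,*

$$R^{\exp}\le C(\Gamma+H\Lambda^2),\qquad R^{\rm real}\le C(W+N\Lambda^2).$$

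**Proof** Use one arm for each expert, and never add arms. Put

$$s_i=\max\big\{\sqrt{V_i/\hat a_i},\;20B\sqrt\Lambda\big\}.$$

Let $r_i$ be the rank of $s_i$ in decreasing order within $E$, with ties broken arbitrarily. Set

$$\pi_i=r_i^{-2},\qquad\eta_i=\sqrt{\ln(er_i)}/s_i\le1/(20B).$$

Each round lies in at most two of the intervals $I_{j-1}\cup I_j$, so $\sum_jq_{j,i}\le2V_i$. By (5),

$$\mathbb EY_{n+1,i}\le L_i+40\eta_is_i^2.$$

Each of $\eta_is_i^2$, $\ln(1/\pi_i)/\eta_i$ and $\sum_i\pi_i/\eta_i$ is at most $2M(s)$. Apply Lemma 4 and (4) with the best expert of $E$. By Lemma 1(b), $M(s)\le C(\Gamma_E+B\Lambda)$, so

$$R_E\le C(\Gamma_E+\Lambda^2/a_E).$$

Equation (3) gives the first bound. The second follows from Theorem 1, $\Gamma\le W$ and $H\le N$. ■

Claim 2 now gives bounds that hold uniformly over laws and have no logarithm in the leading term.

**Corollary 1** *Under the assumptions of Theorem 2,*

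$$R^{\exp}\le C\Big(\sqrt{\textstyle\sum_iV_i}+N\Lambda^2\Big),\qquad R^{\rm real}\le C\Big(\sqrt{N\max_iV_i}+N\Lambda^2\Big).$$

### 4.3 A Matching Lower Bound

Theorem 1 already matches the bound on $R^{\rm real}$. It remains to treat $R^{\exp}$.

**Theorem 3** *For every $P$, $V$, $T$ and every learner, including one that knows $P$, some sequence in $\mathcal L(V)$ has*

$$R^{\exp}\ge c\Gamma-CH\Lambda.$$

**Proof** Let $\gamma\in(0,1]$ be a constant chosen below. Put

$$\rho_i=\sqrt{V_i/T},\qquad s_i=\sqrt{V_i/a_i},\qquad\beta_i=\gamma/\sqrt{a_iT}.$$

Draw independent standard Gaussians $g_i$. Given these, draw independent signs $y_{t,i}$ with mean $\tanh(\beta_ig_i)$. The losses $l_{t,i}=1/2-\rho_iy_{t,i}$ lie in $\mathcal L(V)$. Call $T/2$ minus a total loss its *gain*.

We have $|\tanh x-x|\le x^2$, $\;T\rho_i\beta_i=\gamma s_i$ and $T\rho_i\beta_i^2\le1/a_i$. By (1) and Jensen's inequality, the benchmark's average gain is at least

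$$\sum_EP(E)\,\mathbb E\max_{i\in E}T\rho_i\tanh(\beta_ig_i)\ge\gamma\Gamma-CH\Lambda. \tag{8}$$

Suppose the learner has seen $m$ signs of expert $i$ before round $t$, with sum $X_i$. The posterior density of $g_i$ is proportional to

$$e^{-g^2/2}\cosh(\beta_ig)^{-m}e^{\beta_iX_ig}.$$

Assume $X_i\ge0$. Any odd function that is nonnegative on the positive axis then has nonnegative posterior mean. Hence $0\le\mathbb E\tanh(\beta_ig)\le\beta_i\mathbb Eg$ under the posterior. Integration by parts gives

$$\mathbb Eg=\beta_iX_i-m\beta_i\,\mathbb E\tanh(\beta_ig)\le\beta_iX_i.$$

By symmetry, for either sign of $X_i$, the conditional mean of $y_{t,i}$ has absolute value at most $\beta_i^2|X_i|$.

On the event $E_t=E$, the learner's expected gain in round $t$ is therefore at most

$$\frac{\gamma^2}{T}\,\mathbb E\max_{i\in E}\frac{\rho_i|X_i|}{a_i}.$$

Given $g_i$, the variable $X_i$ is a sum of independent terms bounded by one. Its variance is at most $a_iT$, and its mean has absolute value at most $\sqrt{a_iT}\,|g_i|$. Bernstein's inequality and the Gaussian tail bound give

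$$\Pr\big(\rho_i|X_i|/a_i>3s_i\sqrt u+u/a_E\big)\le4e^{-u}\qquad(i\in E).$$

For $|E|\ge2$, Lemma 1 bounds the expected maximum by $C(\Gamma_E+\Lambda/a_E)$. On singletons, the learner's expected gain is zero. Its total gain is thus at most $C\gamma^2(\Gamma+H\Lambda)$. Subtract this from (8) and take $\gamma$ small enough. ■

Theorem 3 shows why the variance of the overall leader cannot control the regret. Use the disjoint-pair law of Table 1 with probability $1/2$, and otherwise wake one additional expert alone. Give that expert loss zero, which does not affect the regret. With $V_i=T/16$ for the others, their losses in the construction above are at least $1/4$.

The additional expert always leads, so $\mathrm{VAR}^{\max}_T=0$. Yet for large $T$, the regret is $\Omega(\sqrt{NT})$ when $O_t=E_t$, and $\Omega(\sqrt T)$ when $O_t=[N]$. Theorem 3 of Bergam and Özcan therefore does not hold as stated.

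### 4.4 Unknown Variances

**Theorem 4**

*(a) There is a polynomial-time learner, given only $N$ and $T$, such that for every $P$, every $V$ and every sequence in $\mathcal L(V)$,*

$$R^{\exp}\le C\big(\Gamma\ln\ln(16N)+NH\Lambda^2\big),$$

$$R^{\rm real}\le C\big(W+\Gamma\ln\ln(16N)+N^2\Lambda^2\big).$$

*(b) Fix $N\ge16$ and let all experts always be awake. Suppose a learner that is not given $V$ guarantees $R^{\exp}\le A\,\Gamma+o(\sqrt T)$, uniformly over $V$ and sequences in $\mathcal L(V)$. Then $A\ge c\ln\ln N$. For this law, $R^{\rm real}=R^{\exp}$ and $W=\Gamma$.*

**Proof of (a).** Put $\theta_k=2^k\cdot20B\sqrt\Lambda$ for $k\ge0$. Let $v_i$ be the sum of the terms $\hat q_{j,i}/\hat a_i$ used so far in score updates.

Each expert starts with an arm of level 0. It receives an arm of level $k\ge1$ when $v_i$ first exceeds $\theta_{k-1}^2$. The $r$-th arm created at level $k$ has

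$$\pi=r^{-2},\qquad\eta=\sqrt{\ln(er)}/\theta_k.$$

One update increases $v_i$ by at most $B^2\le\theta_0^2$. So levels are reached one at a time. Also $v_i\le2\theta_k^2$ after every update during which the newest arm of $i$ has level $k$.

Let $N_k$ be the final number of arms of level $k$, and put

$$F=\sum_{k:\,N_k\ge1}\theta_k\sqrt{\ln(eN_k)}.$$

Then $\sum_\alpha\pi_\alpha/\eta_\alpha\le2F$.

Fix an expert $i$. Each of its later arms starts at the current value of $\lambda$. By (4), this is at most the score of its preceding arm, of level $k$ say, plus $2\theta_k\sqrt{\ln(eN_k)}$. While that preceding arm was the newest, it collected a penalty of at most $40\theta_k\sqrt{\ln(eN_k)}$. Following the arms of $i$ in order, and applying (4) once more at the end, gives

$$\lambda(Y_{n+1})\le\sum_{j=1}^{n-1}B\,\hat l_i(I_j)+42F.$$

The sum has expectation at most $L_i$. Since $v_i\le TB$, there are $O(\Lambda)$ levels, so $\nu\le CN\Lambda$. By Lemma 4, the conditional regret on $E$ is at most

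$$C(\mathbb EF+NB\Lambda). \tag{9}$$

It remains to bound $F$. Let $G=M((\sqrt{v_i})_{i\in E})$, using the final values of $v_i$. For $k\ge1$, at least $N_k$ experts have $\sqrt{v_i}>\theta_k/2$. Each such level that occurs therefore has $\theta_k\le2G$ and contributes at most

$$\min\big\{2G,\;\theta_k\sqrt{\ln(eN)}\big\}$$

to $F$. The levels with $\theta_k\le G/\sqrt{\ln(eN)}$ contribute a geometric sum of order $G$. Only $O(\ln\ln(16N))$ other levels can occur. Including level 0,

$$F\le C\big(G\ln\ln(16N)+B\Lambda\big).$$

The even terms of $\sum_j\hat q_{j,i}$ are independent, lie in $[0,B]$, and have total mean at most $V_i$. Their sum exceeds $2V_i+Bu$ with probability at most $e^{-u}$. The same holds for the odd terms. Hence

$$\Pr\Big(\sqrt{v_i}>\sqrt{8V_i/a_i}+B\sqrt{2u}\Big)\le2e^{-u}.$$

A union bound and Lemma 1(b) give $\mathbb EG\le C(\Gamma_E+B\Lambda)$. Substituting into (9) and averaging by (3) proves the first bound. Theorem 1 gives the second.

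**Proof of (b).** Let $K=\lfloor\log_2\log_2N\rfloor$ and $n_k=2^{2^{K+1-k}}$ for $1\le k\le K+1$. Thus $n_1\le N$ and $n_k=n_{k+1}^2$. We draw a tournament in advance, with $K$ phases of $m$ rounds each.

In phase $k$, exactly $n_k$ experts are still competing. Their losses are

$$\frac12\pm\frac{1}{2\sqrt{\log_2n_k}},$$

with independent fair signs. All other losses equal $1/2$. The competitors are divided into $n_{k+1}$ groups of size $n_{k+1}$. The member of each group with the smallest loss in this phase advances.

Every learner has expected loss $1/2$ in each round. By the central limit theorem, for large $m$ a group winner has expected gain at least

$$c\sqrt{m\log n_{k+1}/\log n_k}\ge c'\sqrt m$$

in its phase. Advancement in later phases is independent of this gain. A final winner therefore has expected total gain at least $c'K\sqrt m$.

For an expert whose last phase is $k$, the cumulative variance is at most

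$$\sum_{j\le k}\frac{m}{4\log_2n_j}\le\frac{m}{2\log_2n_k}.$$

Take the right side as its bound $V_i$, and take $V_i=0$ for experts that never compete. An expert whose last phase is $k$ has rank at most $n_k$ among these bounds. So $M(\sqrt V)\le C\sqrt m$ for every outcome of the tournament, and Lemma 1(a) gives $\Gamma\le C\sqrt m$.

The assumed guarantee now implies $c'K\sqrt m\le CA\sqrt m+o(\sqrt m)$. Letting $m\to\infty$ gives $A\ge cK$. ■

## 5 Conclusion

With i.i.d. availability and losses fixed in advance, two Gaussian widths determine the second-order minimax regret, up to constants and the stated additive terms. The width $\Gamma$ measures the difficulty of estimating the experts' losses. The width $W$ also measures how much a ranking can gain by fitting the realized awake sets. Ignorance of the law costs only a constant factor in the leading term, while ignorance of the variances can cost $\log\log N$.

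Several questions remain. The additive terms are not shown to be tight, and they can dominate when the variances are small. Our estimates rely on the losses being fixed in advance, so adaptive adversaries need a different argument. We also do not know the corresponding constant-factor characterization under bandit feedback.

## References

Noah Bergam and Arman Özcan. Second-order bounds for sleeping experts. Report, Columbia University.

Sébastien Bubeck, Nikhil Devanur, Zhiyi Huang, and Rad Niazadeh. Online auctions and multi-scale online learning. In *ACM Conference on Economics and Computation*, 2017.

Liyu Chen, Haipeng Luo, and Chen-Yu Wei. Impossible tuning made possible: A new expert algorithm and its applications. In *Conference on Learning Theory*, 2021.

Yoav Freund, Robert Schapire, Yoram Singer, and Manfred Warmuth. Using and combining predictors that specialize. In *ACM Symposium on Theory of Computing*, 1997.

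Pierre Gaillard, Gilles Stoltz, and Tim van Erven. A second-order bound with excess losses. In *Conference on Learning Theory*, 2014.

David Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

Elad Hazan and Satyen Kale. Extracting certainty from uncertainty: Regret bounded by variation in costs. *Machine Learning*, 80, 2010.

Varun Kanade, Brendan McMahan, and Brent Bryan. Sleeping experts and bandits with stochastic action availability and adversarial rewards. In *Artificial Intelligence and Statistics*, 2009.

Varun Kanade and Thomas Steinke. Learning hurdles for sleeping experts. *ACM Transactions on Computation Theory*, 6, 2014.

Robert Kleinberg, Alexandru Niculescu-Mizil, and Yogeshwer Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 80, 2010.

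R. Duncan Luce. *Individual Choice Behavior*. Wiley, 1959.

Gergely Neu and Michal Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. In *Advances in Neural Information Processing Systems*, 2014.

Robin Plackett. The analysis of permutations. *Applied Statistics*, 24, 1975.

Alexander Rakhlin and Karthik Sridharan. Online learning with predictable sequences. In *Conference on Learning Theory*, 2013.

Aadirupa Saha, Pierre Gaillard, and Michal Valko. Improved sleeping bandits with stochastic action sets and adversarial rewards. In *International Conference on Machine Learning*, 2020.

Jon Schneider and Julian Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. In *Advances in Neural Information Processing Systems*, 2023.

Jacob Steinhardt and Percy Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. In *International Conference on Machine Learning*, 2014.

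Michel Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
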